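# A short proof of weak convergence of a self-adaptive method for quasimonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and Yang proved that Tseng's method with self-adaptive, nonmonotone step sizes converges weakly to a solution of a variational inequality in a real Hilbert space. They assume that the mapping is Lipschitz continuous, sequentially weakly continuous and quasimonotone, that the dual problem is solvable, and that only finitely many feasible zeros of the mapping fail to solve the dual problem. We give a short, self-contained proof of this theorem. A fixed shift of the test point replaces the case analysis for weak cluster points, and a level-crossing argument for one real sequence replaces the construction of separating neighbourhoods. The proof also allows countably many exceptional zeros.

**Keywords** Variational inequalities · Quasimonotone mapping · Tseng's method · Weak convergence · Opial's lemma

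**Mathematics Subject Classification** 47J20 · 47J25 · 65K15 · 90C30

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, $P_C$ is the metric projection onto $C$, and $F:H\to H$ is continuous. We consider the variational inequality

$$\text{find } x^*\in C \text{ such that } \langle F(x^*),z-x^*\rangle\ge 0\quad \forall z\in C, \tag{1}$$

and its dual (Minty) problem

$$\text{find } x^*\in C \text{ such that } \langle F(z),z-x^*\rangle\ge 0\quad \forall z\in C. \tag{2}$$

Their solution sets are denoted by $S$ and $S_D$. One always has $S_D\subseteq S$: test (2) at $x^*+t(z-x^*)$, divide by $t$ and let $t\downarrow0$. For quasimonotone $F$ the inclusion can be strict [1].

The extragradient method [2], Tseng's method [3] and the subgradient extragradient method [4] were designed for monotone mappings; see [5, 6] for pseudomonotone mappings. The difficulty in the quasimonotone case is that the iterates are Fejér monotone with respect to $S_D$, while their weak cluster points may lie outside $S_D$. Liu and Yang [7, Theorem 3.1] nevertheless proved weak convergence of a self-adaptive version of Tseng's method. Their hypotheses are conditions (A1)–(A4) below and finiteness of $\{z\in C:F(z)=0\}\setminus S_D$.

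Their proof has two long parts. The first shows, by a nested case analysis, that each weak cluster point lies in $S_D$ or is a zero of $F$. The second encloses the cluster points in separated polyhedra, between which the iterates cannot jump. The closest later work known to us is that of Wang, Liu and Yang [8]. They relax the continuity and finiteness assumptions and carry out the second part with disjoint weak neighbourhoods, but they quote the first part from [7]. The same case analysis is used for a continuous-time system in [9] and for an inertial method in [10].

We replace each part by a few lines. If $w$ is a weak cluster point with $F(w)\neq0$, we apply quasimonotonicity at the point $z+tF(w)$. This point does not depend on the iteration index, so the weak limit can be taken directly. We then observe that a bounded sequence with vanishing increments has either one weak cluster point or uncountably many.

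Both ideas have classical sources. The first is an asymptotic form of the perturbation argument showing that nontrivial solutions of a quasimonotone problem solve the dual problem [1, 11]. The second is the idea behind Ostrowski's theorem on connected cluster sets [12, Theorem 26.1], which we combine with the usual proof of Opial's lemma [13]. Bauschke, Dao and Moursi [14] have used Ostrowski's theorem for Fejér monotone sequences. The Fejér estimate below is Tseng's [3], arranged in the manner of Solodov and Svaiter [15].

Section 2 contains the assumptions and a lemma on sequences. Section 3 proves the convergence theorems, and Sect. 4 compares the proof with the earlier ones.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. A *weak cluster point* of a sequence is the weak limit of a subsequence. Recall that $C$ is weakly closed, that every bounded sequence has a weak cluster point, and that a bounded sequence with only one such point converges weakly.

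**Definition 2.1** The mapping $F$ is *quasimonotone* on $H$ if, for all $x,y\in H$,
$$\langle F(y),x-y\rangle>0\ \Longrightarrow\ \langle F(x),x-y\rangle\ge0 .$$

We use the following conditions.

- (A1) $S_D\ne\emptyset$.
- (A2) $F$ is Lipschitz continuous on $H$ with constant $L>0$.
- (A3) $v_n\rightharpoonup v$ implies $F(v_n)\rightharpoonup F(v)$.
- (A4) $F$ is quasimonotone on $H$.
- (A4′) If $v_n\rightharpoonup v$ and $\limsup_n\langle F(v_n),v_n\rangle\le\langle F(v),v\rangle$, then $\langle F(v_n),v_n\rangle\to\langle F(v),v\rangle$.
- (A5) $A=\{z\in C:F(z)=0\}\setminus S_D$ is at most countable.
- (A5′) $S\setminus S_D$ is at most countable.

These are the conditions of [7], except that the sets in (A5) and (A5′) are required there to be finite. The next lemma is the standard projection inequality.

**Lemma 2.1** *For $x\in H$ and $z\in C$, one has $\langle x-P_Cx,\,z-P_Cx\rangle\le0$.*

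**Lemma 2.2** *Let $\{x_n\}\subset H$ be bounded, with $\|x_{n+1}-x_n\|\to0$. Suppose that $\lim_n\|x_n-w\|$ exists for every weak cluster point $w$, with at most countably many exceptions. Then $\{x_n\}$ converges weakly.*

*Proof* Suppose that $a\ne b$ are weak cluster points, and put $d=b-a$. Let $s$ be any number in the nonempty interval $(\langle a,d\rangle,\langle b,d\rangle)$. The sequence $\langle x_n,d\rangle$ is infinitely often below $s$ and infinitely often above $s$. Hence
$$\langle x_n,d\rangle\le s<\langle x_{n+1},d\rangle$$
for infinitely many $n$. Along these indices $\langle x_n,d\rangle\to s$, because $\|x_{n+1}-x_n\|\to0$. Passing to a weakly convergent subsequence, we obtain a weak cluster point $w$ with $\langle w,d\rangle=s$. As $s$ was arbitrary, there are uncountably many weak cluster points.

Consequently there are two of them, $u\ne v$, for which $\|x_n-u\|$ and $\|x_n-v\|$ both converge. Then
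$$2\langle x_n,u-v\rangle=\|x_n-v\|^2-\|x_n-u\|^2+\|u\|^2-\|v\|^2$$
converges too. Computing its limit along subsequences tending weakly to $u$ and to $v$ gives $\langle u,u-v\rangle=\langle v,u-v\rangle$. Thus $u=v$, a contradiction. □

## 3 Main results

The method of Liu and Yang is as follows.

**Algorithm 3.1** ([7]) Fix $x_0\in H$, $\lambda_0>0$, $\mu\in(0,1)$ and numbers $p_n\ge0$ with $\sum_n p_n<\infty$. For $n=0,1,\dots$, set

$$y_n=P_C(x_n-\lambda_nF(x_n)), \tag{3}$$

$$x_{n+1}=y_n+\lambda_n(F(x_n)-F(y_n)), \tag{4}$$

$$\lambda_{n+1}=\begin{cases}\min\left\{\dfrac{\mu\|x_n-y_n\|}{\|F(x_n)-F(y_n)\|},\ \lambda_n+p_n\right\},& F(x_n)\ne F(y_n),\\[2mm] \lambda_n+p_n,&\text{otherwise.}\end{cases} \tag{5}$$

In [7] the iteration stops if $x_n=y_n$ or $F(y_n)=0$, in which case $y_n\in S$. As there, we consider infinite sequences. The stopping test plays no role in the proofs.

**Lemma 3.1** *Assume (A2) and fix $q\in(\mu,1)$. Then $\{\lambda_n\}$ has a positive limit, and for all large $n$,*
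$$\|x_{n+1}-y_n\|\le q\|x_n-y_n\|. \tag{6}$$

*Proof* By (5) and (A2), $\min\{\mu/L,\lambda_n\}\le\lambda_{n+1}\le\lambda_n+p_n$. Hence $\lambda_n\ge\min\{\mu/L,\lambda_0\}$, and $\lambda_n+\sum_{k\ge n}p_k$ is nonincreasing. So $\{\lambda_n\}$ has a positive limit. By (4) and (5), $\|x_{n+1}-y_n\|\le\mu(\lambda_n/\lambda_{n+1})\|x_n-y_n\|$, and $\lambda_n/\lambda_{n+1}\to1$. □

**Lemma 3.2** *Assume (A1) and (A2). Then:*

(i) *$\lim_n\|x_n-u\|$ exists for every $u\in S_D$, and $\{x_n\}$ is bounded;*

(ii) *$\|x_n-y_n\|\to0$ and $\|x_{n+1}-x_n\|\to0$;*

(iii) *$\liminf_n\langle F(y_n),z-y_n\rangle\ge0$ for every $z\in C$.*

*Proof* By (4), $x_n-\lambda_nF(x_n)-y_n=x_n-x_{n+1}-\lambda_nF(y_n)$. Thus Lemma 2.1, applied to (3), reads
$$\langle x_n-x_{n+1},z-y_n\rangle\le\lambda_n\langle F(y_n),z-y_n\rangle\qquad\forall z\in C. \tag{7}$$
Take $z=u\in S_D$. The right side is nonpositive because $y_n\in C$. Twice the left side equals
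$$\|x_{n+1}-u\|^2-\|x_n-u\|^2+\|x_n-y_n\|^2-\|x_{n+1}-y_n\|^2 .$$
By (6), for all large $n$,
$$\|x_{n+1}-u\|^2+(1-q^2)\|x_n-y_n\|^2\le\|x_n-u\|^2 .$$
Since $S_D\neq\emptyset$, this gives (i) and $\|x_n-y_n\|\to0$. With (6), we obtain (ii). The left side of (7) therefore tends to $0$ for every $z\in C$. Since $\{\lambda_n\}$ has a positive limit, (iii) follows. □

**Lemma 3.3** *Assume (A1)–(A4). Every weak cluster point $w$ of $\{x_n\}$ lies in $C$, and $F(w)=0$ or $w\in S_D$.*

*Proof* Let $x_{n_k}\rightharpoonup w$. By Lemma 3.2(ii), $y_{n_k}\rightharpoonup w$, so $w\in C$. Suppose that $F(w)\ne0$. Fix $z\in C$ and $t>0$, and put $z_t=z+tF(w)$. By Lemma 3.2(iii) and (A3),
$$\liminf_{k}\,\langle F(y_{n_k}),z_t-y_{n_k}\rangle\ \ge\ t\lim_k\,\langle F(y_{n_k}),F(w)\rangle=t\|F(w)\|^2>0 .$$
By (A4), $\langle F(z_t),z_t-y_{n_k}\rangle\ge0$ for all large $k$, and hence $\langle F(z_t),z_t-w\rangle\ge0$. Letting $t\downarrow0$ gives $\langle F(z),z-w\rangle\ge0$. Thus $w\in S_D$. □

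**Theorem 3.1** *Under (A1)–(A5), the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a point of $S$.*

*Proof* By Lemma 3.3, all weak cluster points lie in $S_D\cup A\subseteq S$. By (A5), at most countably many of them lie outside $S_D$. Parts (i) and (ii) of Lemma 3.2 now show that Lemma 2.2 applies. □

This completes the proof of [7, Theorem 3.1]; condition (A4′) is neither assumed nor used in it. The companion result without quasimonotonicity [7, Theorem 3.2] follows from the same lemmas.

**Theorem 3.2** *Under (A1)–(A3), (A4′) and (A5′), the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a point of $S$.*

*Proof* Let $x_{n_k}\rightharpoonup w$. As before, $y_{n_k}\rightharpoonup w\in C$. By Lemma 3.2(iii) and (A3),
$$\limsup_k\,\langle F(y_{n_k}),y_{n_k}\rangle\le\langle F(w),z\rangle\qquad\forall z\in C .$$
The choice $z=w$ and (A4′) show that the left side equals $\langle F(w),w\rangle$. Hence $w\in S$. By (A5′) and parts (i) and (ii) of Lemma 3.2, Lemma 2.2 applies. □

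The next two remarks treat variants and are not needed for the proofs above.

**Remark 3.1** In [8], condition (A3) is relaxed to $\|F(v)\|\le\liminf_k\|F(v_k)\|$ whenever $v_k\rightharpoonup v$. Lemma 3.3, and hence Theorem 3.1, holds under this condition at the cost of one estimate.

Write $v_k=y_{n_k}\rightharpoonup w\in C$ and suppose that $w\notin S_D$. Choose $z\in C$ with $\delta=\langle F(z),w-z\rangle>0$. Let $M$ bound $\|F(z)\|$, $\|F(v_k)\|$ and $\|v_k-z\|$ for all $k$. Fix $t\in(0,1]$ with $(2L+1)M^2t<\delta$, and put $z_k=z+tF(v_k)$. By (A2), for large $k$,
$$\langle F(z_k),v_k-z_k\rangle\ge\langle F(z),v_k-z\rangle-(2L+1)M^2t>0 .$$
Then (A4) gives $\langle F(v_k),v_k-z_k\rangle\ge0$, that is, $t\|F(v_k)\|^2\le\langle F(v_k),v_k-z\rangle$. By Lemma 3.2(iii), $\|F(v_k)\|\to0$. Hence $F(w)=0$.

**Remark 3.2** It is stated without proof in [7, Remark 3.5] that both theorems hold for the extragradient and subgradient extragradient versions of the algorithm. These replace (4) by $x_{n+1}=P_{K_n}(x_n-\lambda_nF(y_n))$, where $K_n$ is either $C$ or
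$$T_n=\{x\in H:\langle x_n-\lambda_nF(x_n)-y_n,x-y_n\rangle\le0\}\supseteq C .$$
Put
$$D_n=\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2,\qquad E_n=2\langle F(x_n)-F(y_n),x_{n+1}-y_n\rangle .$$
Their step size is $\lambda_{n+1}=\min\{\mu D_n/E_n,\lambda_n+p_n\}$ if $E_n>0$, and $\lambda_{n+1}=\lambda_n+p_n$ otherwise.

Lemma 3.3 and both theorems use the algorithm only through Lemma 3.2 and the fact that $y_n\in C$, so it suffices to verify that lemma. Since $E_n\le LD_n$, the argument of Lemma 3.1 shows that $\{\lambda_n\}$ has a positive limit and that $\lambda_nE_n\le qD_n$ for large $n$. For $z\in C$, Lemma 2.1 for $K_n$ and the inclusion $x_{n+1}\in T_n$ give
$$\langle x_n-x_{n+1},z-x_{n+1}\rangle\le\lambda_n\langle F(y_n),z-x_{n+1}\rangle,$$
$$\langle x_n-y_n,x_{n+1}-y_n\rangle\le\lambda_n\langle F(x_n),x_{n+1}-y_n\rangle .$$
Adding and doubling, we obtain for large $n$
$$\|x_{n+1}-z\|^2-\|x_n-z\|^2+(1-q)D_n\le2\lambda_n\langle F(y_n),z-y_n\rangle .$$
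Taking $z\in S_D$ gives (i) and $D_n\to0$, hence (ii). The left side then tends to $0$ for every $z\in C$, which gives (iii).

## 4 Comparison with earlier proofs

Table 1 matches the steps of the two proofs of Theorem 3.1. Formula numbers in the middle column are those of [7].

**Table 1** Steps of the proof of Theorem 3.1

| Step | Proof in [7] | Present proof |
|---|---|---|
| Convergence of the step sizes | Series of positive and negative parts, (17)–(20) | One monotone sequence |
| Fejér estimate and limiting inequality | Two separate computations, (21)–(28) | Both follow from inequality (7) |
| Weak cluster points | Two cases and two subcases, further subsequences, moving test points $z+\varepsilon_kF(y_{n_k})/\Vert F(y_{n_k})\Vert^2$ and a Lipschitz error estimate, (29)–(31) | The fixed test point $z+tF(w)$, with no error estimate |
| Convergence of the whole sequence | Opial's inequality, separated polyhedra, a pigeonhole argument and a no-jump estimate, (32)–(46) | Level crossings of one real sequence and one identity |

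The proof in [8] takes the first three steps from [7]. Its fourth step still uses Opial's inequality, traps the iterates in disjoint neighbourhoods and rules out jumps between them. Lemma 2.2 needs no neighbourhoods, which is why the exceptional set may be countable and may have accumulation points.

## 5 Conclusions

We have given a short, self-contained proof of the weak convergence theorem of Liu and Yang under (A1)–(A5), and of its companion under (A1)–(A3), (A4′) and (A5′). The only facts quoted are the projection inequality and the basic properties of weak convergence recalled in Sect. 2. In both theorems the exceptional set, assumed finite in [7], need only be countable.
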